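# The Price of Unknown Demand against the Online Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one item to $n$ buyers who arrive at independent uniform times and have i.i.d. values from a known distribution with finite mean. Gravin, Li and Wang asked how well the seller can do without knowing $n$. They showed that if $n\ge N$, she loses only an $O(N^{-1/4})$ fraction of $\mathsf{ON}(n)$, the value of the optimal online policy that knows $n$.

We determine how far this guarantee can be improved. For a known lower bound $N$, the optimal loss in the worst case over value distributions is $(c\kappa+o(1))N^{-2/3}$. Here $c=\max_{y>0}y^2/(e^y-1)$, and $\kappa\in(0,1)$ is the value of a Gaussian testing game. Three-point distributions are asymptotically the worst. If the seller can inspect the traffic only a fixed number $r$ of times, the optimal exponent is $(2^r-1)/(3\cdot2^{r-1}-1)$. Finally, with no lower bound on the demand, a two-point distribution rules out a competitive ratio of $0.773$ against $\mathsf{ON}$.

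## 1 Introduction

The best price for a single item depends on how many buyers are still to come. In the model of Gravin, Li and Wang [6], an adversary chooses the number of buyers, and the seller must infer it from their arrival times while the sale is running.

**Two benchmarks.** Comparing this seller with the prophet charges her for not knowing the demand and also for not knowing future values. Comparing her with the optimal online policy for the true demand isolates the first cost. Both benchmarks appear in [6], but its impossibility results concern the prophet. This paper proves impossibility results for the online benchmark and matches them in large markets.

### 1.1 Our Setting

There are $n$ agents. Their arrival times $t_1<\dots<t_n$ are the order statistics of $n$ independent uniform points in $[0,1]$. Their values $v_1,\dots,v_n\ge0$ are i.i.d., independent of the times, with a known distribution $F$ of mean $\mu\in(0,\infty)$. A possibly randomized algorithm sees $(t_k,v_k)$ and irrevocably accepts or rejects. It accepts at most one agent, and $\mathsf{ALG}(n)$ is its expected payoff. A *price* $\tau\geq 0$ accepts exactly the values above $\tau$.

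**Benchmark.** Write $V_m=\mathsf{ON}(m)$ and $\psi(x)=\mathbb E(v-x)^+$. Then
$$V_0=0,\qquad \delta_m:=V_{m+1}-V_m=\psi(V_m).$$
The increments $\delta_m$ are nonincreasing, so $V_m\ge \frac mnV_n$ for $m\le n$.

**Loss.** Define
$$L_n=1-\frac{\mathsf{ALG}(n)}{V_n},\qquad \ell_F(N)=\inf_{\mathsf{ALG}}\sup_{n\ge N}L_n,\qquad \ell(N)=\sup_F\ell_F(N).$$
The algorithm knows $F$ and $N$, but not $n$. The best competitive ratio against $\mathsf{ON}$ that can be guaranteed for every $F$ is $1-\ell(1)$.

**Known bounds.** Theorem 2.2 of [6] gives $1-\ell(1)\ge(\ln3)/2\approx0.549$. Inequality (2) of [6], the large-demand part of its approximation scheme, gives $\ell(N)=O(N^{-1/4})$. We know of no earlier lower bound on $\ell(N)$.

### 1.2 Related Work

For known $n$, Hill and Kertz [7] characterized the worst ratio between the online and offline optima, and Li [10] recently found its exact $1/n$ correction. Karlin [9] solved the stopping problem for Poisson arrivals of known rate, and Allaart [1] proved prophet inequalities for it. Our hard instances use a rare, very large value, as the examples in [1, 7] do.

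For objectives based on ranks, Bruss and Samuels [3] showed that observing arrival times makes ignorance of $n$ almost irrelevant. Wästlund [12] studied how to select the last of an adversarial number of uniform arrivals, a task related to our two-point instance. Pricing with a prior on the arrival rate and an infinite discounted horizon is studied in [2, 4].

We borrow two methods. Reducing a sequence of decision problems to a Gaussian limit is Le Cam's method, applied to binary decisions by Hirano and Porter [8]. The inspection grids and the pigeonhole argument of Section 5 follow work on batched bandits [5, 11].

### 1.3 Our Results

**The exact loss in large markets.** Sections 3 and 4 prove that $N^{2/3}\ell(N)\to c\kappa$. Thus the market size needed for a $1-\varepsilon$ guarantee is $\Theta(\varepsilon^{-3/2})$, compared with $O(\varepsilon^{-4})$ in [6]. Explicit three-point distributions, depending on $N$, attain the constant. For the online benchmark in large markets, this answers the question in [6] about worst-case distributions. One fixed distribution also attains the constant along a subsequence of $N$.

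The exponent has a simple explanation. Suppose some value should be accepted exactly when fewer than $\theta$ agents remain, and $n=\theta\pm\Delta$. Learning the sign takes about $(n/\Delta)^2$ arrivals, and each of these costs a fraction $\Delta/n^2$ of the benchmark. The sign stops mattering after $\Delta$ arrivals. The two durations agree at $\Delta=n^{2/3}$, where the total loss is $n^{-2/3}$.

**The number of demand estimates.** Section 5 considers sellers who inspect the traffic $r$ times and follow a price schedule in between. For $r=1,2,3,\dots$ the optimal losses have orders $N^{-1/2},N^{-3/5},N^{-7/11},\dots$. No fixed $r$ reaches $N^{-2/3}$, but $O(\log\log N)$ inspections do.

**A separation in small markets.** Section 6 proves $1-\ell(1)<0.773$ by a closed-form calculation. We do not determine $\ell(1)$ exactly.

## 2 Pricing with a Wrong Demand Estimate

An algorithm *errs* at agent $k$ if it accepts $v_k\le V_{n-k}$ or rejects $v_k>V_{n-k}$. The *cost* $C_k$ is $|v_k-V_{n-k}|$ if the algorithm reaches agent $k$ and errs, and is $0$ otherwise. The following identity is standard.

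**Lemma 2.1.** *Every algorithm satisfies $V_n-\mathsf{ALG}(n)=\sum_{k\le n}\mathbb E\,C_k$. This also holds conditionally on the arrival times.*

*Proof.* Let $R_k$ be the event of reaching agent $k$. It is independent of $v_k$, and $V_{n-k+1}=\mathbb E\max\{v_k,V_{n-k}\}$. Hence
$$\Pr[R_k]V_{n-k+1}=\mathbb E[v_k;\ k\text{ accepted}]+\Pr[R_{k+1}]V_{n-k}+\mathbb E\,C_k .$$
Sum over $k$. $\square$

In particular, rejecting the first $k$ agents costs $V_n-V_{n-k}\le\frac knV_n$.

Let $c=\max_{y>0}y^2/(e^y-1)\approx0.6476$, attained at $y_*\approx1.594$. The next lemma is the source of this constant. Put $p_j=\Pr[v>V_j]$.

**Lemma 2.2.** *For every $F$ and $j\ge1$, we have $p_j\delta_j\le cV_j/j^2$.*

*Proof.* Assume $\delta_j>0$ and write $p=p_j$. For $i<j$,
$$\delta_i-\delta_{i+1}=\int_{V_i}^{V_{i+1}}\Pr[v>x]\,dx\ge p\,\delta_i .$$
So $0<p<1$ and $\delta_i\ge(1-p)^{-(j-i)}\delta_j$. Summing over $i<j$ gives
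$$V_j\ge\delta_j\frac{(1-p)^{-j}-1}{p}\ge\delta_j\frac{e^{pj}-1}{p}\ge\frac{p\,\delta_jj^2}{c}.\qquad\square$$

The *price for an estimate* $M\in\mathbb R$ is $V_{\lfloor M^+\rfloor}$. The *index* of a value $x$ is $i(x)=\min\{i:V_i\ge x\}$, possibly infinite. For $M\ge0$, the price accepts $x$ exactly when $M<i(x)$. If $m$ agents remain after the current one, accepting is correct exactly when $m<i(x)$.

**Lemma 2.3.** *Let $M,m\ge j\ge1$. If the price for $M$ errs on $x$, then $x>V_j$ and the cost is at most $\delta_j(|m-i(x)|+1)$. The expected cost is at most $cV_j(|M-m|+1)/j^2$.*

*Proof.* Let $i=i(x)$. An error means $M<i\le m$ or $m<i\le M$. Hence $j<i<\infty$, $|m-i|\le|M-m|$, and $V_j\le V_{i-1}<x\le V_i$. Every increment of $V$ from index $j$ onward is at most $\delta_j$. This gives the first claim, and Lemma 2.2 gives the second. $\square$

These prices will be used early in the sale. For the rest of it we use prices indexed by time. Let $U$ solve $U'=\psi(U)$ with $U(0)=0$. Karlin's theorem ([9]; see [1, Section 1]) states that, for Poisson arrivals of rate $\lambda$ on $[0,1]$, the optimal payoff is $U(\lambda)$ and is attained by the prices $U(\lambda(1-t))$. We call these prices the *schedule of rate $\lambda$*. On a shorter interval we rescale time.

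**Lemma 2.4.** *Run the schedule of rate $\lambda>0$ on exactly $m\ge3$ agents with independent uniform arrival times, and let $\rho=m/\lambda$. The expected payoff is at least*
$$\rho e^{1-\rho}\Big(1-\frac{3\ln m}{m}\Big)V_m .$$
*In particular, the relative loss is at most $(\rho-1)^2+3(\ln m)/m$.*

Thus a wrong rate causes only a quadratic loss, uniformly in $F$. The proof is in Appendix A.

## 3 The Lower Bound in Large Markets

### 3.1 A Gaussian testing game

An adversary picks $d\in\mathbb R$. At each time $s>0$, a player sees $X\sim\mathcal N(d,1/s)$ and accepts or rejects. Accepting costs $(d-s)^+$ per unit time, and rejecting costs $(s-d)^+$. Let $f_s$ be the density of $\mathcal N(0,1/s)$. For a finitely supported prior $\pi$ on $d$, the least expected cost at time $s$ is
$$B_\pi(s)=\int_{\mathbb R}\min\Big\{\sum_d\pi_d(d-s)^+f_s(x-d),\ \sum_d\pi_d(s-d)^+f_s(x-d)\Big\}\,dx .$$
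Define
$$\kappa=\sup_\pi\int_0^\infty B_\pi(s)\,ds .$$

The uniform prior on $\{0,1\}$ shows that $\kappa>0$. For an upper bound, accept when $X<s$. With $\Phi$ the standard normal distribution function, this costs $\int_0^\infty|d-s|\,\Phi(-\sqrt s\,|d-s|)\,ds$. Since $z\Phi(-z)\le0.2$, the times $s\le1$ contribute at most $0.4$. The other times contribute at most $\int_{\mathbb R}|z|\Phi(-|z|)\,dz=\frac12$. So $\kappa<1$.

**Theorem 3.1.** *We have $\lim_{N\to\infty}N^{2/3}\ell(N)=c\kappa$. The limit is the same if $F$ is restricted to three-point distributions. Moreover, one fixed $F$ satisfies $\limsup_N N^{2/3}\ell_F(N)=c\kappa$.*

This section proves the lower bounds. Section 4 proves the upper bound.

### 3.2 Hard instances

Call a sequence of distributions, indexed by integers $\theta\to\infty$, *critical* if:

1. $\Pr[v=1]\sim y_*/\theta$, $\Pr[v>1]=o(1/\theta)$, and there is no mass in $(\frac12,1)$;
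2. $a:=\psi(1)\sim y_*/((e^{y_*}-1)\theta)$;
3. $V_{\theta-1}<1\le V_\theta$.

For such a sequence, $\delta_m\ge a$ when $m<\theta$. Also $V_\theta\le\mathbb E\max\{v,1\}=1+a$. For $\theta\le m\le2\theta$, this gives $V_m\le1+(m-\theta+1)a=O(1)$, and so
$$\delta_m\ge a-\Pr[v>1](V_m-1)=(1-o(1))a.$$
Therefore, uniformly for $m\le2\theta$,
$$|V_m-1|\ge(1-o(1))\,a\,(|m-\theta|-1),\qquad a\Pr[v=1]\sim c/\theta^2. \tag{1}$$
By concavity, $V_m\to1$ whenever $m/\theta\to1$.

**Proposition 3.2.** *For a critical sequence and any algorithms,*
$$\liminf_{\theta\to\infty}\ \theta^{2/3}\max_{|n-\theta|\le\theta^{3/4}}L_n\ge c\kappa .$$

*Proof.* Pass to a subsequence attaining the lower limit. We may assume this limit is finite, so all the losses in question tend to zero. Fix a finitely supported prior $\pi$, and put $n_d=\theta+\lfloor d\theta^{2/3}\rfloor$. Fix $s>0$, and let $k=\lceil s\theta^{2/3}\rceil$.

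Under each $n_d$, the algorithm reaches agent $k$ with probability $1-o(1)$. Indeed, a value of at least $1$ appears earlier with probability $O(k/\theta)=o(1)$. Accepting an earlier value of at most $\frac12$ costs at least $\frac12-o(1)$, so by Lemma 2.1 this also has probability $o(1)$.

Let $X=(k/t_k-\theta)/\theta^{2/3}$. Let $\phi(x)$ be the probability that agent $k$ is reached and accepted, given $X=x$ and $v_k=1$. Given $t_k$, the earlier arrivals are uniform order statistics on $[0,t_k]$ for every demand. Hence $\phi$ does not depend on $d$. Counting only errors on the value $1$ and using (1),
$$\theta^{4/3}\,\mathbb E_{n_d}C_k\ge c\,\mathbb E_{n_d}\big[(d-s)^+\phi(X)+(s-d)^+(1-\phi(X))\big]-o(1).$$

The variable $t_k$ has law $\mathrm{Beta}(k,n_d-k+1)$. Its mean is $k/(n_d+1)$, and its standard deviation is $(1+o(1))k^{-1/2}$ times its mean. Both parameters diverge, so by Stirling's formula its standardized density converges locally uniformly to the normal density. After a change of variables, the density of $X$ converges pointwise to $f_s(x-d)$.

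Average over $\pi$, bound the integrand below by the cheaper of the two actions, and apply Fatou's lemma in $x$. This gives
$$\liminf\ \theta^{4/3}\sum_d\pi_d\,\mathbb E_{n_d}C_k\ge c\,B_\pi(s).$$
Each $k$ corresponds to an interval of $s$ of length $\theta^{-2/3}$. Lemma 2.1, Fatou's lemma in $s$, and $V_{n_d}\to1$ now yield
$$\liminf\ \theta^{2/3}\sum_d\pi_dL_{n_d}\ge c\int_0^\infty B_\pi(s)\,ds .$$
Take the supremum over $\pi$. $\square$

**Three-point distributions.** Let $p=y_*/\theta$ and $a=p/((1-p)^{-\theta}-1)$. Define $F_\theta$ as follows.

| Value | $0$ | $1$ | $1+a\theta^2$ |
|---|---|---|---|
| Probability | $1-p$ | $p-\theta^{-2}$ | $\theta^{-2}$ |

Here $\psi(x)=a+p(1-x)$ on $[0,1]$. Hence $V_m=(1+a/p)(1-(1-p)^m)$ for $m\le\theta$, and $V_\theta=1$. The sequence is critical. Taking $\theta=\lceil N+2N^{3/4}\rceil$ proves $\liminf N^{2/3}\ell(N)\ge c\kappa$.

**One fixed distribution.** For $l\ge1$, put mass $q_l=e^{-l^2}$ at $x_l=e^{-y_*l}/q_l$. Put the remaining mass at zero. The mean is finite.

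Measure values in units of $x_l$ and let $l\to\infty$. The value $1$ has mass $q_l$, the larger values have total mass $o(q_l)$, and $a=\psi(1)\sim q_l/(e^{y_*}-1)$. The mean and all smaller values are $o(1)$.

Below $1$, the increments of $V$ lie between $a$ and the mean. So $V$ passes all the smaller atoms within $o(1/q_l)$ steps, and is still $o(1)$ at that point. From there until it reaches $1$, its increments fall from $(1+o(1))(a+q_l)$ to $(1+o(1))a$, by a factor $1-(1+o(1))q_l$ per step. Since $(a+q_l)/a\to e^{y_*}$, the first index with $V_\theta\ge1$ satisfies $\theta\sim y_*/q_l$.

These rescalings therefore form a critical sequence. Loss is unchanged by rescaling, so Proposition 3.2 gives $\limsup N^{2/3}\ell_F(N)\ge c\kappa$.

## 4 A Matching Algorithm

### 4.1 Algorithm description

In the Gaussian game, the rule "accept when $X<\tau$" has expected cost
$$g(s,d,\tau)=(d-s)^+\Pr[d+Z<\tau]+(s-d)^+\Pr[d+Z\ge\tau],\qquad Z\sim\mathcal N(0,1/s). \tag{2}$$
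The following minimax statement is proved in Appendix B.

**Lemma 4.1.** *For all $S,\eta>0$, there is a random function $b$, drawn from finitely many continuous functions $[0,S]\to\mathbb R$, such that*
$$\sup_{d\in\mathbb R}\ \mathbb E_b\int_0^Sg(s,d,b(s))\,ds\le\kappa+\eta .$$

The algorithm uses $b$ to bias its demand estimate. One price then carries out the test for all values at once. For now, we give the algorithm a rough estimate $\nu$ of $n$.

> **Algorithm 1.** Input: $F$, $\nu$, $S$, $\eta$.
>
> 1. Draw $b$ as in Lemma 4.1. Set $h=\nu^{1/3}$, $k_0=\lceil\nu^{1/4}\rceil$ and $K=\lfloor Sh^2\rfloor$.
> 2. Reject the first $k_0$ agents.
> 3. For $k_0<k\le K$, offer agent $k$ the price for the estimate $M_k=k/t_k-h^2\,b(k/h^2)$.
> 4. On $(t_K,1]$, run the schedule of rate $\lambda=K(1-t_K)/t_K$.

### 4.2 Algorithm analysis

Fix $S>0$ and $\eta\in(0,\frac12)$. We first show that, as $n\to\infty$ with $\nu/n\to1$, and uniformly in $F$,
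$$n^{2/3}L_n\le\frac{c(\kappa+\eta)}{(1-\eta)^2}+\frac1S+o(1). \tag{3}$$
Costs are nonnegative, so we may bound each phase as if it were always reached.

**First Step: lines 2 and 4.** Line 2 costs $O(n^{-3/4})V_n$. Given the history up to $t_K$, the other $m=n-K$ agents arrive independently and uniformly on $(t_K,1]$. The beta law gives
$$\mathbb E\frac{t_K}{1-t_K}=\frac Km,\qquad \mathbb E\Big(\frac{t_K}{1-t_K}\Big)^2=\frac{K(K+1)}{m(m-1)}.$$
Hence $\mathbb E(m/\lambda-1)^2=(1+o(1))/K$. By Lemma 2.4, line 4 costs at most $(1/S+o(1))\,n^{-2/3}V_n$.

**Second Step: line 3.** Let $j=\lceil(1-\eta)n\rceil$, and let $B$ be a bound on $|b|$. For large $n$, we have $n-K\ge j$, and $M_k<j$ implies $t_k>k/((1-\eta/2)n)$. By a Chernoff bound, this has probability $e^{-\Omega(\eta^2k)}$. Given the times, one agent costs at most $\mu+V_n\le2V_n$ in expectation. Since $k>k_0$, these events contribute $o(n^{-2/3})V_n$ in total.

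For an integer $i$, define
$$\Lambda(i)=\sum_{k_0<k\le K}(|n-k-i|+1)\,\Pr\big[\text{exactly one of }M_k,\ n-k\text{ is less than }i\big].$$
This quantity does not depend on $F$. Apply Lemma 2.3 to each value $x>V_j$, integrate over $x$, and use Lemma 2.2. The remaining cost of line 3 is at most
$$p_j\delta_j\sup_i\Lambda(i)\le\frac{cV_n}{j^2}\sup_i\Lambda(i). \tag{4}$$

To estimate $\Lambda(i)$, put $s=k/h^2$, $d=(n-i)/h^2$ and $Z_k=(k/t_k-n)/h^2$. Then $n-k-i=h^2(d-s)$, and $M_k<i$ is equivalent to $d+Z_k<b(s)$. Let $g_k$ be expression (2) with $\tau=b(s)$ and with $Z_k$ in place of $Z$. Then
$$h^{-4}\Lambda(i)\le\mathbb E_b\Big[h^{-2}\sum_kg_k\Big]+O(h^{-2}).$$
The beta law also gives
$$\mathbb E(k/t_k-n)^2\le \frac{n^2(k+2)}{(k-1)(k-2)},$$
so $\mathbb EZ_k^2=O(1/s)$. Fix a small $s_0>0$ and split the sum.

- **Terms with $s<s_0$.** An error requires $|d-s|\le|Z_k|+B+S$. So $g_k=O(s^{-1/2})$, and these terms contribute $O(\sqrt{s_0})$.
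- **Terms with $s\in[s_0,S]$.** Since $\Pr[t_k\le t]=\Pr[\mathrm{Bin}(n,t)\ge k]$, the Berry–Esseen theorem shows that the distribution functions of $Z_k$ and $\mathcal N(0,1/s)$ differ by $o(1)$, uniformly. Thus $g_k=g(s,d,b(s))+o(1)$ for bounded $d$. For large $|d|$, both are $O(1/|d|)$ by Chebyshev's inequality. The approximation is therefore uniform in $d$.

The function $g(s,d,b(s))$ is uniformly continuous on $[s_0,S]\times\mathbb R$, so its Riemann sums converge uniformly in $d$. Let $n\to\infty$ and then $s_0\to0$. Lemma 4.1 gives
$$\sup_i\Lambda(i)\le(\kappa+\eta+o(1))\,h^4 .$$
Together with (4) and the first step, this proves (3).

**Third Step: obtaining $\nu$.** As in [6], begin by skipping an interval and counting its arrivals. Reject everyone before time $u=N^{-3/4}$, and let $K_0$ be their number. The relative loss from skipping is at most $\mathbb EK_0/n=u=o(N^{-2/3})$.

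Run Algorithm 1 on the rescaled remaining interval, with $\nu=K_0/u$. Given $K_0$, this is an instance with $n'=n-K_0$ agents. Since $nu\ge N^{1/4}$, a Chernoff bound gives $|\nu/n-1|\le N^{-1/10}$ except with probability $e^{-\Omega(N^{1/20})}$. On that event, $n'\ge(1-o(1))N$ and $\nu/n'\to1$, uniformly in $n\ge N$.

So the right side of (3) also bounds $N^{2/3}\ell(N)$. Letting $\eta\to0$ and $S\to\infty$ completes the proof of Theorem 3.1. $\square$

## 5 Algorithms with Few Looks

An *$r$-look algorithm* observes the history, including values, only at times $u_1\le\dots\le u_r$. Put $u_0=0$ and $u_{r+1}=1$. At time $u_j$, using the history and its random seed, it chooses the next look time and a price for every moment of $(u_j,u_{j+1}]$. Let $\ell_r(N)$ be the analogue of $\ell(N)$ for these algorithms.

**Theorem 5.1.** *For every fixed $r\ge1$,*
$$\ell_r(N)=\Theta_r\big(N^{-\xi_r}\big),\qquad \xi_r=\frac{2^r-1}{3\cdot2^{r-1}-1}.$$
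*With $O(\log\log N)$ looks, loss $O(N^{-2/3})$ is achievable for every $F$.*

*Proof.* Let $\varepsilon=N^{-\xi_r}$, and define
$$\sigma_0=1,\qquad \sigma_{j+1}=\varepsilon N\sqrt{\sigma_j}. \tag{5}$$
Then $\sigma_j=(\varepsilon N)^{2-2^{1-j}}$. In particular, $\sigma_r=1/\varepsilon\le N^{2/3}$ and $\sigma_{r+1}=N\sqrt\varepsilon$. For $j\le r$, we have $\sigma_{j+1}\sqrt{\sigma_j}\le N$.

**Lower bound.** Use the three-point distribution $F_\theta$ with $\theta=2N$. Fix a small $\eta=\eta(r)>0$. Put $z_0=0$ and $z_j=\eta\sigma_j/(24N)$ for $1\le j\le r+1$.

Consider the run in which all values are zero. It makes no sale, and its looks and prices are functions of the seed and the arrival times. The real run agrees with it up to the first nonzero value. By taking the largest $j\le r$ with $u_j\le z_j$, we see that for some $j$ the event
$$A=\{u_j\le z_j,\ u_{j+1}>z_{j+1}\}$$
has probability at least $1/(r+1)$ in this run under demand $\theta$. The seed and the arrivals in $[0,z_j]$ determine whether $A$ occurs. On $A$, they also determine all prices in $(z_j,z_{j+1}]$.

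Let $\Delta=\lfloor\eta N/\sqrt{\sigma_j}\rfloor$ and $n_\pm=\theta\pm\Delta$. Both demands lie in $[N,3N]$. By unimodality, the total variation distance between $\mathrm{Bin}(n,z)$ and $\mathrm{Bin}(n+1,z)$ is $z$ times the largest mass of $\mathrm{Bin}(n,z)$. This is $O(\sqrt{z/n})$ for $z\le\frac12$. Given their number, the arrivals in $[0,z_j]$ have the same law for every demand. So their laws with $n_\pm-1$ agents and with $\theta$ agents are at distance $O(\eta)$. Choose $\eta$ to make this at most $1/(4(r+1))$.

Now condition on one agent arriving at time $t\in(z_j,z_{j+1}]$ with value $1$. The other $n_\pm-1$ agents are independent of this one. Consider two probabilities:

- under $n_+$, that $A$ occurs and the price at $t$ accepts the value $1$;
- under $n_-$, that $A$ occurs and the price at $t$ rejects it.

By the distance bound, their sum is at least $1/(2(r+1))$.

All earlier values are zero with probability $1-O(z_{r+1})=1-o(1)$. The expected number of earlier agents is at most $3Nz_{j+1}\le(\Delta+1)/8$, and $\Delta\to\infty$. So the agent's position is at most $\Delta/2$ with probability $1-o(1)$. When both events hold, each decision above is an error, and by (1) it costs at least $a\Delta/3$.

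Integrate over $t$ and sum over agents. Since $V_{n_\pm}=O(1)$ and $z_j=o(z_{j+1})$, Lemma 2.1 gives
$$L_{n_+}+L_{n_-}=\Omega_r\big(Nz_{j+1}\cdot\Pr[v=1]\cdot a\Delta\big)=\Omega_r\Big(\frac{\sigma_{j+1}}{N\sqrt{\sigma_j}}\Big)=\Omega_r(\varepsilon).$$

**Upper bound.** Take any sequence $1=\sigma_0\le\dots\le\sigma_r\le N^{2/3}$, and look at times $u_j=\sigma_j/N$ for $j\ge1$. Let $K_j$ count the arrivals by $u_j$, and put $M_j=K_j/u_j$. The algorithm has three parts.

1. Reject everyone before $u_1$.
2. For $1\le j<r$, use the price for $M_j$ on $(u_j,u_{j+1}]$.
3. After $u_r$, run the schedule of rate $\lambda=(1-u_r)M_r$.

For $n\ge N$, we have $\mathbb E(M_j-n)^2\le n^2/\sigma_j$. All the $M_j$ lie in $[n/2,2n]$ except with probability at most $2re^{-\sigma_1/8}$. We charge loss $1$ to the exceptional event and bound the costs on its complement.

The first part loses at most $u_1$. Interval $j$ of the second part contains at most $2nu_{j+1}$ agents. By Lemma 2.3 with lower index $\lfloor n/2\rfloor$, each costs
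$$O\big(V_n\,n^{-2}\,(|M_j-n|+nu_{j+1})\big).$$
Since $u_{j+1}\le\sigma_j^{-1/2}$, this interval loses $O(u_{j+1}/\sqrt{\sigma_j})$. In the third part, $m=n-K_r$ satisfies $m-\lambda=n-M_r$, and $m,\lambda\ge n/4$ for large $N$. Lemma 2.4 bounds its loss by $O(1/\sigma_r)$. In total, with an absolute constant,
$$L_n=O\Big(\sum_{j=0}^{r-1}\frac{\sigma_{j+1}}{N\sqrt{\sigma_j}}+\frac1{\sigma_r}+re^{-\sigma_1/8}\Big). \tag{6}$$
For the sequence (5), this is $O_r(\varepsilon)$.

For the last claim, take $\sigma_{r-i}=N^{2/3}\,2^{-(3/2)^i}$ for $0\le i<r$, with $r$ minimal such that $\sigma_1\le N^{1/3}$. Then $r=O(\log\log N)$ and $\sigma_1\ge N^{1/6}$. The term $j=0$ in (6) is at most $N^{-2/3}$. The other terms of the sum add up to at most $N^{-2/3}\sum_{i\ge0}2^{-(3/2)^i/4}=O(N^{-2/3})$. $\square$

## 6 Separation from the Online Benchmark in Small Markets

When every demand is allowed, the adversary can force a large loss by mixing a single buyer with a small Poisson market.

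**Theorem 6.1.** *There is a two-point distribution for which every algorithm has $\inf_{n\ge1}\mathsf{ALG}(n)/\mathsf{ON}(n)<0.773$.*

*Proof.* Let $v=1+1/(2q)$ with probability $q$, and $v=1$ otherwise. Then $V_n=1+(1-(1-q)^n)/(2q)$, which increases to $1+n/2$ as $q\downarrow0$. Put
$$\lambda=\ln12,\qquad \alpha=\tfrac52\ln\tfrac53,\qquad w_n=\frac{\lambda^n}{n!}+\alpha\lambda\,\mathbb I[n=1].$$
As $q\downarrow0$,
$$\sum_{n\ge1}w_nV_n\longrightarrow11+6\lambda+\tfrac32\alpha\lambda>30.669. \tag{7}$$

Since $\psi(x)\le\frac12+(1-x)^+$, the Poisson value satisfies $U\le\bar U$, where
$$\bar U(x)=\begin{cases}\frac32(1-e^{-x}),&x\le\ln3,\\[2pt] 1+\frac12(x-\ln3),&x\ge\ln3.\end{cases}$$

The sum $\sum_nw_n\mathsf{ALG}(n)$ equals $e^\lambda$ times the payoff under Poisson arrivals of rate $\lambda$, plus $\alpha\lambda\,\mathsf{ALG}(1)$. Let $x=\lambda(1-t_1)$. Its weighted density on $[0,\lambda]$ is $e^x$ in the Poisson component and $\alpha$ in the other.

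The decision on the first agent cannot depend on the component. Accepting earns $(e^x+\alpha)v$. By Karlin's theorem, rejecting earns at most $e^x\bar U(x)$. Using $v\ge1$ and $\mathbb E(v-1)=\frac12$, we get
$$\sum_nw_n\mathsf{ALG}(n)\le\int_0^\lambda\Big[\tfrac32(e^x+\alpha)+\big(e^x(\bar U(x)-1)-\alpha\big)^+\Big]dx .$$
The positive part is nonzero exactly when $x>\ln5$. So the integral equals
$$13+6\ln4+\alpha\big(\tfrac32\ln12-1-\ln\tfrac{12}5\big)<23.683 .$$
By (7), for small $q$ the ratio of the weighted sums is below $23.683/30.669<0.773$. The infimum over $n$ is at most this ratio. $\square$

## 7 Open Questions and Future Work

The best competitive ratio against $\mathsf{ON}$ over all demands is at least $0.549$ by [6] and below $0.773$ by Theorem 6.1. We do not know whether two-point distributions are the worst for this problem.

In large markets, $\kappa$ is given by a variational formula. Finding its numerical value and a least favorable prior would make Algorithm 1 fully explicit. Our lower bounds also rely on concentrating mass at one value, so faster rates may hold under smoothness assumptions on $F$.

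## A Proof of Lemma 2.4

The function $U$ is concave. Since $\psi$ is Lipschitz, $U$ never reaches a zero of $\psi$, so every price in the schedule sells with positive probability.

**From $m$ agents to Poisson arrivals.** Let $q(t)$ be the probability that a value exceeds the price at time $t$, and let $Q(t)=\int_0^tq$. Let $\bar v(t)$ be the mean value conditional on exceeding that price. Prices fall over time, so $\bar v$ is nonnegative and nonincreasing. The item is sold by time $t$ with probability $1-(1-Q(t))^m\ge1-e^{-mQ(t)}$. The payoff is therefore at least $J(m)$, where
$$J(x)=x\int_0^1e^{-xQ(t)}\,\bar v(t)q(t)\,dt .$$

**The wrong rate.** The number $J(x)$ is the payoff of this schedule under Poisson arrivals of rate $x$. By Karlin's theorem, $J\le U$, with equality at $\lambda$. Hence $J'(\lambda)=U'(\lambda)$. Put $\beta=\lambda U'(\lambda)/U(\lambda)$.

The function $J(x)/x$ is the Laplace transform of a positive measure, so its logarithm is convex. The tangent at $\lambda$ gives
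$$J(m)\ge U(\lambda)\,\rho\,e^{-(1-\beta)(\rho-1)}.$$
Concavity of $U$ gives
$$U(m)\le U(\lambda)(1+\beta(\rho-1))\le U(\lambda)\,e^{\beta(\rho-1)}.$$
Dividing, $J(m)\ge\rho e^{1-\rho}U(m)$.

**From $U(m)$ to $V_m$.** The inverse of $U$ is $T(x)=\int_0^x dz/\psi(z)$. Let $x\in[V_j,V_{j+1}]$ with $\psi(x)>0$. For $0\le w\le x-V_j$, we have $\psi(V_j+w)\ge\max\{\delta_j-w,\psi(x)\}$. Thus
$$T(x)-T(V_j)\le\int_0^{\delta_j}\frac{dw}{\max\{\delta_j-w,\psi(x)\}}=1+\ln\frac{\delta_j}{\psi(x)}.$$
The logarithms telescope over consecutive intervals. So $T(x)\le m+\ln(\mu/\psi(x))$ whenever $x\le V_m$ and $\psi(x)>0$.

Take the largest $x\in[0,V_m]$ with $\psi(x)\ge\mu/m^2$. Then $U(m+2\ln m)\ge x$. Either $x=V_m$, or $\psi(x)=\mu/m^2$ and
$$V_m\le\mathbb E\max_{k\le m}v_k\le x+m\psi(x)=x+\mu/m .$$
In both cases $x\ge(1-1/m)V_m$. By concavity,
$$U(m)\ge\frac{m}{m+2\ln m}\Big(1-\frac1m\Big)V_m\ge\Big(1-\frac{3\ln m}m\Big)V_m .$$
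This proves the first claim. The second follows from $1\ge\rho e^{1-\rho}\ge\rho(2-\rho)=1-(\rho-1)^2$. $\square$

## B Proof of Lemma 4.1

Write $R(b,d)=\int_0^Sg(s,d,b(s))\,ds$ for measurable $b$, and let $\eta'=\eta/4$.

**Bounded thresholds.** Let $B>S$. Clipping $\tau\in[-\infty,\infty]$ to $[-B,B]$ raises $g(s,d,\tau)$ by at most
$$\sup_{z\ge0}\ z\Pr[Z\ge z+B-S].$$
This is at most $s^{-1/2}$, and it tends to zero as $B\to\infty$. By dominated convergence, we can fix $B$ so that clipping raises $R(b,d)$ by at most $\eta'$, for all $b$ and $d$.

**Finitely many parameters.** For $|\tau|\le B$, an error requires $|d-s|\le|Z|+B+S$. So $g\le s^{-1/2}+B+S$. For fixed $s$, the function $g$ is continuous in $(d,\tau)$ and vanishes as $|d|\to\infty$, uniformly in $|\tau|\le B$.

By dominated convergence, the functions $R(b,\cdot)$ with $|b|\le B$ are uniformly equicontinuous and vanish uniformly at infinity. Hence there is a finite set $D$ such that every mixture of these rules satisfies
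$$\sup_d\mathbb E\,R(b,d)\le\max_{d\in D}\mathbb E\,R(b,d)+\eta'.$$

**Best responses.** Fix a prior $\pi$ on $D$. The cost $B_\pi(s)$ is attained by accepting exactly when $\sum_d\pi_d(d-s)f_s(x-d)<0$. After division by $f_s(x-s)$, this sum becomes
$$\sum_d\pi_d(d-s)\exp\big(s(d-s)(x-s)-s(d-s)^2/2\big),$$
which is nondecreasing in $x$. So the best response is a measurable threshold rule, and its average cost on $[0,S]$ is at most $\kappa$.

Clip this rule, and approximate it almost everywhere by continuous functions bounded by $B$. Dominated convergence gives a continuous $b$ with $\sum_d\pi_dR(b,d)\le\kappa+2\eta'$.

Since $D$ is finite and $R$ is bounded, the minimax theorem gives a finite mixture of continuous rules with $\max_{d\in D}\mathbb E\,R(b,d)\le\kappa+3\eta'$. Its cost is at most $\kappa+\eta$ for every real $d$. $\square$
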